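\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}

\title{Metric-Optimal Example Weights from a Shortest Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many test metrics are nonlinear functions of several expected losses, measured on a distribution that differs from the training distribution. Zhao, Milani Fard, Narasimhan and Gupta showed that, for two families of such metrics, the best model is the unique minimizer of an example-weighted training loss. We give a short, self-contained proof in which the weights come from a shortest vector in one explicit closed set. The proof uses no conjugate, minimax theorem, separation theorem or induction. It treats both families at once, and it removes the concavity assumptions on the metric.
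\end{abstract}

\section{Introduction}
\label{sec:intro}

Reweighting the training examples is a cheap way to steer a learner toward a complicated test metric. The main theoretical support for the metric-optimized example weights of \citet{zhao} is their Theorem~1. It considers metrics that are concave or fractional-concave functions of strictly convex losses. Under a monotonicity condition, it states that some choice of weights recovers the optimal model exactly.

The original proof writes a concave metric through its conjugate, exchanges a maximum and a minimum over two non-compact sets, and reads the weights off a dual optimum. A second argument reduces the fractional family to the concave one. In this paper, we replace all of this with one norm minimization. We write down a closed set of coefficient vectors and take a shortest member. Optimality of the model makes the set nonempty, and a single convexity inequality shows that the shortest member works.

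As an illustration, take two losses $\phi_1(\theta)=\theta^2$ and $\phi_2(\theta)=(\theta-3)^2$, and the nonsmooth metric $-\max\{5\phi_1+\phi_2,\ \phi_1+2\phi_2\}$. The best model is $\theta^*=1$, whereas weighting the losses equally gives $\theta=3/2$. Our set is here the half-plane $2b_1+b_2\ge 3$. Its shortest vector is $(6/5,3/5)$, and $\frac65\phi_1+\frac35\phi_2$ is indeed minimized at $\theta=1$.

\section{Related Work}
\label{sec:related}

The theorem combines two tasks: moving an expected loss from the test distribution to the training distribution, and replacing a nonlinear metric by a linear combination of losses.

For the first task we use importance weighting \citep{shimodaira}, exactly as \citet{zhao} do.

For the second task, the known routes include
(i) \emph{linearization} of ratios \citep{dinkelbach,parambath} or of smooth metrics \citep{narasimhanB,hiranandani}, which does not by itself cover nonsmooth concave metrics;
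(ii) \emph{conjugate duality and minimax} \citep{narasimhanA,zhao}, where an elementary minimax proof such as that of \citet{calder} would still have to be extended from compact domains; and
(iii) \emph{weighted-sum scalarization} of a Pareto optimum (\citealp{geoffrion}; \citealp[Section~4.7.4]{boyd}). That monotone metrics lead to Pareto optima is well known; see \citet{jiang} and \citet{wegel} for recent uses.

Route (iii) is the simplest one we know, and the closest to ours. It shows that the vectors lying above an achievable loss vector form a convex set, and then invokes the supporting hyperplane theorem, which carries the difficulty. The usual proof of that theorem \citep[Section~1.5]{bertsekas} first separates exterior points by a nearest-point argument. It then shows that the given boundary point is a limit of points outside the closure, and extracts a convergent subsequence of their unit normals. Other proofs use induction on the dimension \citep{weitzman}. Our proof needs only the nearest-point argument, applied once to a different set.

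Its ingredients have classical sources. The fact established in Step~2 of our proof is the theorem of the alternative of \citet{fan}, which we prove rather than cite. Perturbing a nearest point is the device of \citet{vnm}, also familiar from proofs of Farkas' lemma \citep{komornik}. Our set is a superlevel set of the auxiliary sublinear functional used in proofs of the Mazur--Orlicz theorem and its extensions \citep{ptak,simons}. Those proofs pass the functional to the Hahn--Banach theorem. Our simplification is that a shortest vector of the superlevel set is already the required multiplier. We have not seen this argument elsewhere.

\section{Shortest-Vector Weights}
\label{sec:method}

We fix the setting and define the weights here, and state their guarantee in Section~\ref{sec:theory}.

\subsection{Overview}

An example is a pair $(x,y)\in\R^D\times\Y$, and $h(x;\theta)$ is a model with parameters $\theta\in\R^D$. Given a vector loss $L:\R\times\Y\to\R_+^m$ and costs $\varphi_1,\dots,\varphi_K:\R^D\times\Y\to\R_+^m$, put
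\[
\ell_k(x,y;\theta)=\varphi_k(x,y)^\top L\big(h(x;\theta),y\big),
\qquad
\phi_k(\theta)=\E_{(x,y)\sim\cD}\big[\ell_k(x,y;\theta)\big],
\]
where $\cD$ is the test distribution. Write $\phi(\theta)\in\R^K$ for the vector of these expected losses. The metric to be maximized is $M(\theta)=\Psi(\phi(\theta))$, for a function $\Psi:\R^K\to\R$.

The training distribution $\cD'$ has the \emph{same support} as $\cD$, in the sense used in the proof of \citet{zhao}: $\cD$ and $\cD'$ have densities $p$ and $p'$, with respect to a common measure, that are positive on the same set. Let $r=p/p'$ on that set and $r=0$ elsewhere. Then
\begin{equation}
\label{eq:shift}
\E_{\cD'}[r\,g]=\E_{\cD}[g]\qquad\text{for every measurable } g\ge 0 .
\end{equation}

\subsection{Choice of the Weight Function}

Let $\theta^*$ maximize $M$, and let $f(\theta)=\phi(\theta)-\phi(\theta^*)$ be the vector of excess losses. Define
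\begin{equation}
\label{eq:S}
S=\Big\{b\in\R^K:\ \max_k\big(b_k+t f_k(\theta)\big)\ge 1\ \text{ for all } t\ge0 \text{ and } \theta\in\R^D\Big\}.
\end{equation}
In words, $b\in S$ if no nonnegative multiple of an excess-loss vector can push every entry of $b$ below one. With $\|\cdot\|$ the Euclidean norm, we choose
\begin{equation}
\label{eq:w}
\beta\in\operatorname*{arg\,min}_{b\in S}\|b\|,
\qquad
w(x,y)=r(x,y)\sum_{k=1}^K\beta_k\,\varphi_k(x,y).
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

We state the optimality theorem first, and then the generalization bound that accompanies it in \citet{zhao}. The appendix contains complete proofs of both.

\subsection{Optimality of Example-weighting}

\begin{theorem}
\label{thm:main}
Let $\theta^*$ maximize $M$, let $\cD$ and $\cD'$ have the same support, and let every $\phi_k$ be strictly convex. Assume \textbf{one} of the following:
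\begin{enumerate}
\item $\Psi$ is strictly decreasing in each coordinate.
\item $M(\theta)=\Psi'(\phi(\theta))/\Psi''(\phi(\theta))$, with a positive denominator for every $\theta$, where $\Psi',\Psi'':\R^K\to\R$ are functions such that $\Psi'-M(\theta^*)\Psi''$ is strictly decreasing in each coordinate.
\end{enumerate}
Then \eqref{eq:w} defines a weight function $w:\R^D\times\Y\to\R_+^m$, and $\theta^*$ is the unique solution of
\[
\min_{\theta\in\R^D}\ \E_{(x,y)\sim\cD'}\Big[w(x,y)^\top L\big(h(x;\theta),y\big)\Big].
\]
\end{theorem}

Theorem~1 of \citet{zhao} is the special case in which, additionally, $\Psi$ is concave in the first family, while $\Psi'\ge0$ is concave and $\Psi''>0$ is convex on $\R^K$ in the second. Without these extra conditions, the first family is just the second with $\Psi'=\Psi$ and $\Psi''\equiv1$, so one proof serves for both.

\subsection{Generalization Bound}

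The second theorem of \citet{zhao} is independent of the first. We include it for completeness. Its proof is their standard covering argument, and our claim of a simpler proof concerns Theorem~\ref{thm:main} only.

For each $\alpha$ in the unit ball $\mathbb{B}^d$, let $\hat\theta(\alpha)$ be the model trained with weighting parameter $\alpha$. Let $\hat\phi_k$ be the average of $\ell_k$ over $N$ IID validation examples from $\cD$, drawn independently of training, and let $\hat M=\Psi\circ\hat\phi$.

\begin{theorem}
\label{thm:gen}
Assume that \textup{(A)} each $\ell_k(x,y;\theta)$ is sub-Gaussian about its mean with parameter $\sigma$, \textup{(B)} $\Psi$ is $L_\Psi$-Lipschitz, and \textup{(C)} each $\phi_k(\hat\theta(\alpha))$ is $L_\phi$-Lipschitz in $\alpha$, both for the Euclidean norm. Let $N\ge9\sigma^2$ and $0<\delta<1$. There is a finite set $\cA\subset\mathbb{B}^d$, depending only on $d$, $N$ and $\sigma$, such that with probability at least $1-\delta$, any maximizer $\hat\alpha$ of $\hat M(\hat\theta(\cdot))$ over $\cA$ satisfies, for all $\alpha\in\mathbb{B}^d$,
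\[
M(\hat\theta(\alpha))-M(\hat\theta(\hat\alpha))
\le
\frac{\sigma L_\Psi\sqrt K}{\sqrt N}
\left(\sqrt{4d\ln\frac{N}{\sigma^2}+8\ln\frac{2K}{\delta}}+3L_\phi\right).
\]
\end{theorem}

\section{Conclusions}
\label{sec:con}

We derived optimal example weights from one convexity inequality and the fact that a nonempty closed subset of $\R^K$ has a point of least norm. The metric enters the proof only to rule out a model that beats $\theta^*$ on every loss at once. The same proof therefore covers any metric with this property, such as the worst-group metric $-\max_k\phi_k$.

Like the original theorem, ours is an existence statement, because the set $S$ depends on $\theta^*$. Finding the weights from data remains the job of a search procedure such as that of \citet{zhao}.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Recall that $f(\theta)=\phi(\theta)-\phi(\theta^*)$, and that $b\in S$ means $\max_k(b_k+tf_k(\theta))\ge1$ for all $t\ge0$ and all $\theta$.

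\medskip\noindent\textbf{Step 1: $S$ is nonempty.}
For the first family, take $\Psi'=\Psi$ and $\Psi''\equiv1$. In both families, $G=\Psi'-M(\theta^*)\Psi''$ is strictly decreasing in each coordinate, and for every $\theta$,
\[
G(\phi(\theta))=\Psi''(\phi(\theta))\big(M(\theta)-M(\theta^*)\big)\le 0=G(\phi(\theta^*)).
\]
So $\phi(\theta)$ cannot be smaller than $\phi(\theta^*)$ in every coordinate. Thus $\max_k f_k(\theta)\ge0$ for all $\theta$, which gives $(1,\dots,1)\in S$.

\medskip\noindent\textbf{Step 2: A shortest vector works.}
Each pair $(t,\theta)$ imposes a closed condition on $b$, so $S$ is closed and has a point $\beta$ of least norm. Taking $t=0$ shows that $\beta\ne0$. Also $\beta\ge0$, since raising a negative entry to zero would give a shorter vector in $S$.

Fix any $\theta'\in\R^D$ and $s>0$. For all $t\ge0$ and all $\theta$, convexity of the $f_k$ and $\beta\in S$ give
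\[
\max_k\Big(\beta_k+s f_k(\theta')+t f_k(\theta)\Big)
\ \ge\
\max_k\Big(\beta_k+(s+t)\,f_k\Big(\frac{s\theta'+t\theta}{s+t}\Big)\Big)
\ \ge\ 1 .
\]
Hence $\beta+sf(\theta')\in S$, and by the minimality of $\beta$,
\[
0\le\|\beta+sf(\theta')\|^2-\|\beta\|^2=2s\,\beta^\top f(\theta')+s^2\|f(\theta')\|^2 .
\]
Dividing by $s$ and letting $s\downarrow0$ yields $\beta^\top f(\theta')\ge0$. As $\theta'$ was arbitrary, $\theta^*$ minimizes $\beta^\top\phi$.

\medskip\noindent\textbf{Step 3: The example weights.}
The function $w=r\sum_k\beta_k\varphi_k$ is nonnegative, and by \eqref{eq:shift},
\[
\E_{(x,y)\sim\cD'}\Big[w(x,y)^\top L\big(h(x;\theta),y\big)\Big]=\sum_{k=1}^K\beta_k\phi_k(\theta).
\]
The right side is strictly convex, because each $\phi_k$ is strictly convex, $\beta\ge0$ and $\beta\neq0$. Its minimizer $\theta^*$ is therefore unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

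\begin{proof}
Put
\[
\epsilon=\frac{3\sigma}{\sqrt N}\le1,
\qquad
u=\frac{\sigma}{\sqrt N}\sqrt{d\ln\frac N{\sigma^2}+2\ln\frac{2K}\delta}.
\]
Let $\cA$ be a maximal subset of $\mathbb{B}^d$ whose points are more than $\epsilon$ apart. The balls of radius $\epsilon/2$ about these points are disjoint and lie in the ball of radius $3/2$. Comparing volumes gives $|\cA|\le(3/\epsilon)^d=(N/\sigma^2)^{d/2}$.

An average of $N$ independent $\sigma$-sub-Gaussian variables deviates from its mean by more than $u$ with probability at most $2e^{-Nu^2/(2\sigma^2)}$. By (A), outside an event of probability at most $2K|\cA|e^{-Nu^2/(2\sigma^2)}\le\delta$, we have $|\hat\phi_k(\hat\theta(a))-\phi_k(\hat\theta(a))|\le u$ for all $k$ and all $a\in\cA$. By (B), $\hat M$ and $M$ then differ by at most $L_\Psi\sqrt K\,u$ at each of these models. The choice of $\hat\alpha$ gives
\[
M(\hat\theta(a))-M(\hat\theta(\hat\alpha))\le 2L_\Psi\sqrt K\,u\qquad\text{for all } a\in\cA .
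\]
By maximality of $\cA$, every $\alpha\in\mathbb{B}^d$ is within $\epsilon$ of some $a\in\cA$. For that $a$, (B) and (C) give $M(\hat\theta(\alpha))-M(\hat\theta(a))\le L_\Psi\sqrt K\,L_\phi\,\epsilon$. Adding the two inequalities proves the bound.
\end{proof}

\end{document}
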